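# Global Active Subspaces from Killing Fields: A Minkowski Theorem for Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active subspaces bound the error of a ridge approximation by the trailing eigenvalues of an averaged gradient outer product. Their extension to Riemannian manifolds by parallel transport is confined to one normal neighborhood. We give a global theory for manifolds with a compact connected group $G$ of isometries and an invariant probability measure, such as preshape spheres and Grassmannians. Derivatives are averaged along Killing fields, giving eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $e_r$ be the $L^2$ distance from the response to the functions invariant under some closed subgroup of codimension at most $r$. The Euclidean bound on $e_r$ fails, already on the $3$-sphere. We prove instead that
$$e_0e_1\cdots e_r\le C(\lambda_1\cdots\lambda_{r+1})^{1/2},\qquad e_{r+\operatorname{rank}G-1}\le C\lambda_{r+1}^{1/2}.$$
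The constant is not explicit and depends only on $G$. No spectral gap, integrability or bound on higher derivatives is assumed. On tori the product inequalities are, up to constants, the only relations between errors and eigenvalues. They follow from an extension of the upper bound in Minkowski's second theorem to all left-invariant metrics on $G$, with closed subgroups in place of sublattices.

## 1. Introduction

Gradient-based dimension reduction is useful because it comes with a certificate: a few eigenvalues bound the error of the reduced model. Grey [7] extends active subspaces to Riemannian manifolds by transporting gradients to a central tangent space. That work names locality as its limitation and leaves a foliated reduction across a compact domain to future work. We construct such a reduction for domains with a compact group of isometries and determine its certificate.

We state the hypothesis (section 1.1), recall the Euclidean theory (section 1.4), develop the global theory (section 2), and apply it to spheres, Grassmannians and tori (section 3). Proofs are in Appendices B and C.

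### 1.1 Symmetry-reduction hypothesis

A Euclidean ridge function is a function invariant under a group of translations. On a curved domain we replace translations by isometries.

Throughout, $G$ is a compact connected Lie group of dimension $d\ge1$ and rank $\rho$. Its Lie algebra $\mathfrak g$ carries a fixed $\mathrm{Ad}$-invariant Euclidean norm $|\cdot|$. The group acts smoothly by isometries on a Riemannian manifold $\mathcal M$ and preserves a probability measure $\mu$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $U_gf=f\circ g^{-1}$. For a closed subgroup $H$, the average $P_Hf=\int_HU_hf\,dh$ is the best approximation of $f$ that is constant on the orbits of $H$.

**Hypothesis 1.** *There is a closed connected subgroup $H\subset G$ of small codimension for which $\|f-P_Hf\|$ is small.*

The orbits of $H$ form a foliation of all of $\mathcal M$, possibly singular. We measure the hypothesis by
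$$e_r(f)=\inf\{\|f-P_Hf\|:\ H\text{ closed and connected},\ \dim G-\dim H\le r\}.$$
Here $r$ counts active Killing fields, and it may exceed the dimension of the leaf space. For example, $SO(m-k)\subset SO(m)$ has codimension $km-k(k+1)/2$. For $k\le m-2$, its invariants on $S^{m-1}$ are the ridge functions of $k$ variables.

### 1.2 Related work

The Euclidean certificate is due to Constantine, Dow and Wang [5]. For transported frames, Grey [7] observes that exactly vanishing eigenvalues give either a foliation or a constant response, under a constant-rank assumption. Small nonzero eigenvalues are not covered by that argument.

Matrices of derivatives along infinitesimal generators are used for symmetry discovery [2, 11, 14], where the null space is the Lie algebra of exact symmetries. The matrix in Definition 1 is of this kind. Our question is whether small eigenvalues force a nearby function with an exact symmetry, uniformly in the response.

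The answer rests on a theorem about left-invariant metrics. For tori it is Minkowski's second theorem [3]. Perelman [17] compares volume with a product of widths under nonnegative curvature, and Cheeger, Fukaya and Gromov [4] describe collapse under bounded curvature. Our metrics satisfy no curvature bound. Flags of subalgebras attached to degenerating homogeneous metrics appear in [1, 16], and Lauret [9] estimates the diameter of $G$ by eigenvalues of the metric.

The proof borrows the ball–box method of Nagel, Stein and Wainger [13], a Noetherian finiteness argument in the spirit of Stein and Street [18], and the stability of semisimple subalgebras [15]. Our lower bound needs uniform volume doubling, which Eldredge, Gordina and Saloff-Coste [6] conjectured for compact groups and proved for $SU(2)$. We derive it in Proposition 2 as a tool and make no priority claim for it.

### 1.3 Contributions

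In the setting of section 1.1, with constants depending only on $G$, we prove:

- a *Minkowski theorem*: for any left-invariant metric, the least diameters of closed subgroups of dimension at least $1,\dots,d$ have product at most a constant times the volume (Theorem 1);
- a *global certificate* for $e_r(f)$ in terms of eigenvalues (Theorem 2);
- the *best possible certificate* from an upper bound on the matrix, up to constants, when $\mathcal M$ and $f$ are arbitrary (Theorem 3), and a description of all possible errors and spectra on tori (Proposition 3);
- a *one-eigenvalue test* for global ridge structure on hyperspheres and Grassmannians, when the ambient dimension is large relative to the number of ridge variables (Corollary 1).

### 1.4 Active subspaces

For the standard Gaussian measure on $\mathbb R^n$, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\int\nabla f\otimes\nabla f$, and let $W_r$ hold the first $r$ eigenvectors. Then, for some $h$ [5],
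$$\|f-h(W_r^\top x)\|\le(\lambda_{r+1}+\dots+\lambda_n)^{1/2}.\tag{1}$$
This uses the fact that every subspace of $\mathbb R^n$ is the Lie algebra of a closed group of translations. A subspace of $\mathfrak g$ can fail in two ways: it may not be closed under brackets, and it may wind irrationally in a torus. One can pass to the closed subgroup it generates, but the resulting Poincaré constant is then unbounded as the subspace varies.

### 1.5 Global problem statement

**Problem.** *From one average of products of first derivatives of $f$, bound $e_r(f)$ with a constant independent of $f$, and find the best such bound.*

## 2. A global view

Constants $C,c>0$ depend only on $(G,|\cdot|)$ unless stated otherwise. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

### 2.1 Killing fields

Each $\xi\in\mathfrak g$ generates a Killing field on $\mathcal M$. Write $\xi f$ for the derivative of $f$ along it. We assume only that $f\in L^2(\mu)$ and that these derivatives exist in $L^2(\mu)$. Lipschitz functions on a compact $\mathcal M$ qualify.

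**Definition 1 (Killing average).** The Killing average of $f$ is the quadratic form
$$K_f(\xi,\xi)=\int_{\mathcal M}(\xi f)^2\,d\mu,\qquad \xi\in\mathfrak g.$$
Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d\ge0$, with orthonormal eigenvectors $\xi_1,\dots,\xi_d$. Put $\sigma_j=\lambda_j^{1/2}$ and $V_r=\operatorname{span}\{\xi_{r+1},\dots,\xi_d\}$.

As in [7], each eigenvalue is exactly a mean-squared derivative along a vector field. Here the fields are defined everywhere, and no central point is chosen. On $S^{m-1}$, $K_f$ is the second moment of the bivector $x\wedge\nabla f(x)$.

### 2.2 Activity as a metric on the group

A Euclidean seminorm $N$ on $\mathfrak g$ gives a path in $G$ the length $\int N(g^{-1}\dot g)\,dt$. Let $d_N(g)$ be the resulting distance from the identity to $g$. It is symmetric and subadditive. For a subgroup, put $\operatorname{diam}_NH=\sup_{h\in H}d_N(h)$, where paths may leave $H$.

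**Definition 2 (Successive diameters).** For $0\le r<d$,
$$\delta_r(N)=\inf\{\operatorname{diam}_NH:\ H\text{ closed and connected},\ \dim G-\dim H\le r\}.$$

**Lemma 1.** *If $K_f\le N^2$, then $\|f-P_Hf\|\le\operatorname{diam}_NH$ for every closed subgroup $H$. In particular $e_r(f)\le\delta_r(N)$.*

The problem is therefore to find large subgroups of small diameter.

**Theorem 1 (Minkowski theorem).** *For every Euclidean norm $N$ on $\mathfrak g$,*
$$\delta_0(N)\,\delta_1(N)\cdots\delta_{d-1}(N)\le C\operatorname{vol}_N(G).$$

For a flat torus, $\delta_{d-k}$ is comparable to the $k$th successive minimum of the lattice. Theorem 1 is then the upper bound in Minkowski's second theorem, up to the constant.

### 2.3 The global certificate

**Theorem 2.** *For every $f$ as in section 2.1 and every $0\le r<d$:*

1. $e_0(f)\,e_1(f)\cdots e_r(f)\le C\,\sigma_1\sigma_2\cdots\sigma_{r+1}$.
2. $e_{r+\rho-1}(f)\le C\,\sigma_{r+1}$.
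3. *For each $\theta\in(0,1)$ there is a closed connected subgroup $L$, with Lie algebra $\mathfrak l$, such that*
$$\operatorname{dist}(\xi,\mathfrak l)\le\theta|\xi|\quad(\xi\in V_r),\qquad \|f-P_{[L,L]}f\|\le C\,\sigma_{r+1}/\theta .$$

Part 1 bounds $e_r$ by a constant times the geometric mean of $\sigma_1,\dots,\sigma_{r+1}$. Part 2 restores a bound of Euclidean type at the price of $\rho-1$ inactive directions. On the $2$-sphere, where $\rho=1$, nothing is lost. Part 3 locates the loss: the trailing eigenspace lies near a true subalgebra, and only the center of that subalgebra can fail to be a near symmetry.

**Remark 1.** Of the two obstructions in section 1.4, failure of integrability thus costs only a constant. Irrational winding changes the form of the bound, as section 3 shows.

### 2.4 Collapsing one scale at a time

Theorems 1 and 2 come from simplifying the metric as the scale grows. We track two groups: $H$, which has already collapsed, and a larger group $L$, under which the simplified metric is invariant.

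**Definition 3 (Stage).** A *stage* $(H,L,N)$ consists of closed connected subgroups $[L,L]\subset H\subset L\subset G$ and an $\mathrm{Ad}(L)$-invariant Euclidean seminorm $N$ on $\mathfrak g$ with kernel $\mathfrak h$. It defines an invariant Riemannian metric on $G/H$, in which $L/H$ is a flat torus. Its *volume* and *scale* are
$$v=\operatorname{vol}_N(G/H),\qquad \varepsilon=\min\Big\{\operatorname{sys}(L/H),\ \inf_{\xi\notin\mathfrak l}\frac{N(\xi)}{\operatorname{dist}(\xi,\mathfrak l)}\Big\}.$$
Here $\operatorname{sys}$ is the length of a shortest closed geodesic. A point has volume $1$ and systole $\infty$. Thus $\varepsilon>0$, and $\varepsilon=\infty$ exactly when $H=G$.

**Proposition 1 (Chain of stages).** *For every Euclidean norm $N_0$ on $\mathfrak g$ there are stages $(H_j,L_j,N_j)$, $0\le j\le J\le2d$, with $L_0=\{1\}$ and $\{1\}=H_0\subset\dots\subset H_J=G$, such that for $j<J$:*

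- (a) $N_{j+1}\le N_j$;
- (b) $d_{N_j}\le C(d_{N_{j+1}}+\varepsilon_j)$;
- (c) $\varepsilon_j\le C\varepsilon_{j+1}$;
- (d) $\varepsilon_j^{\dim H_{j+1}-\dim H_j}\,v_{j+1}\le Cv_j$.

### 2.5 Optimality

Let $B_N(t)=\{g:d_N(g)\le t\}$, and write $|B_N(t)|$ for its normalized Haar measure.

**Proposition 2.** *For every Euclidean norm $N$ and every $t>0$, $|B_N(2t)|\le C|B_N(t)|$.*

**Theorem 3.** *For every Euclidean norm $N$ and every $r<d$, there is a Lipschitz function $f$ on $\mathcal M=G$, with the left translation action, such that $K_f\le N^2$ and $e_r(f)\ge c\,\delta_r(N)$.*

With Lemma 1, this identifies $\delta_r(N)$, up to constants, as the worst error compatible with the information $K_f\le N^2$.

## 3. Spheres, Grassmannians and tori

### 3.1 Global ridge functions

Let $G=SO(m)$ act on $S^{m-1}$, or on a Grassmannian of subspaces of $\mathbb R^m$, with the uniform measure. Represent a subspace by its orthogonal projector $P$. A *$k$-ridge function* has the form $h(W^\top x)$ on the sphere and $h(W^\top PW)$ on the Grassmannian, where $W\in\mathbb R^{m\times k}$ has orthonormal columns.

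**Corollary 1.** *For each $k\ge1$ there is $m_0(k)$ with the following property. If $m\ge m_0(k)$ and $q=(k+1)(m-k-1)$, then every $f$ lies within $C_m\lambda_q^{1/2}$ of a $k$-ridge function in $L^2$. Moreover, $\lambda_q=0$ if and only if $f$ is a $k$-ridge function.*

The approximation holds on the whole manifold, and the bound has no curvature remainder.

### 3.2 Tori

Let $G=\mathcal M=\mathbb R^d/\mathbb Z^d$. Parallel transport is trivial here, and $K_f$ is the usual active-subspace matrix.

**Proposition 3.** *Let $a_0\ge\dots\ge a_{d-1}>0$ and $s_1\ge\dots\ge s_d>0$ satisfy $a_0\cdots a_r\le s_1\cdots s_{r+1}$ for all $r<d$. Then some trigonometric polynomial $f$ has $e_r(f)\asymp a_r$ and $\sigma_{r+1}\asymp s_{r+1}$ for all $r<d$.*

So part 1 of Theorem 2 cannot be improved on tori. For $d\ge2$, take $a_r=1$ and $s=(T^{d-1},T^{-1},\dots,T^{-1})$ with $T\to\infty$. This shows that the shift $\rho-1$ in part 2 cannot be reduced there.

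### 3.3 The $3$-sphere

The same obstruction occurs on a simply connected domain. Let $G=SO(4)$, so $d=6$ and $\rho=2$. It acts on $S^3\subset\mathbb C^2$, the preshape space of planar triangles.

**Proposition 4.** *Let $u_n$ be $\operatorname{Re}(z_1^{n-1}z_2)$ normalized in $L^2$, and let $f=u_n+u_{n+1}$. For $n\ge7$,*
$$\lambda_6\lesssim n^{-2}\qquad\text{and}\qquad e_5(f)\ge\tfrac14 .$$

Hence the analog of (1) fails with every constant.

## 4. Conclusions

When a compact connected group acts by isometries and preserves the sampling measure, one average of first derivatives certifies a global foliated reduction. Up to constants, the worst-case error is the least diameter of a subgroup of the given codimension in the metric that this average defines. Eigenvalues control those diameters through products, as in the geometry of numbers.

The results have three limitations. The constant comes from a compactness argument, and we have no estimate of its growth with $d$. The proof gives the existence of the subgroups but no algorithm for finding them. Finally, only foliations by orbits are detected.

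*Outlook.* Explicit constants for $SO(m)$ would make Corollary 1 a practical test on shape data. Noncompact groups, such as those acting transitively on positive-definite matrices, need a substitute for the invariant probability measure.

## Appendix A. Background

We use the following published facts.

- **(F1)** Every subalgebra $\mathfrak k\subset\mathfrak g$ is the orthogonal sum of its center and the semisimple algebra $[\mathfrak k,\mathfrak k]$. The simply connected group of a semisimple subalgebra of $\mathfrak g$ is compact [19]. Since $G$ has no small subgroups, nontrivial subgroups have $|\cdot|$-diameter at least $c$.
- **(F2)** (Whitehead [19].) $H^2(\mathfrak s,V)=0$ for a semisimple real Lie algebra $\mathfrak s$ and a finite-dimensional module $V$.
- **(F3)** (Mostow [12].) A compact group of automorphisms of a finite-dimensional real Lie algebra preserves some Levi subalgebra.
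- **(F4)** If homomorphisms from a fixed compact Lie group into $G$ converge uniformly, their images are eventually conjugate to the image of the limit. This is the theorem of Montgomery and Zippin [10] on nearby subgroups, applied to graphs.
- **(F5)** (Horn [8].) Let $a$ and $s$ be decreasing positive $d$-tuples. Suppose each initial partial product of $a$ is at most that of $s$, with equality for the full product. Then some real lower triangular matrix has diagonal $a$ and singular values $s$.

## Appendix B. Three auxiliary lemmas

For a Euclidean space $\mathfrak z$ of dimension at most $\rho$, put $\tilde G=G\times\mathfrak z$ and $\tilde{\mathfrak g}=\mathfrak g\oplus\mathfrak z$. The second summand is central, and $\mathrm{pr}$ is the projection onto the first. For an ellipsoid $\Lambda\subset\tilde{\mathfrak g}$, let $d_\Lambda$ be the distance from the identity in the left-invariant metric whose unit ball in $\tilde{\mathfrak g}$ is $\Lambda$.

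**Lemma 2 (Bracket closure).** *Let $D\subset\tilde{\mathfrak g}$ be a symmetric convex body with $|\mathrm{pr}X|\le1$ on $D$. There is an ellipsoid $\Lambda\supset D$, invariant under every $\mathrm{Ad}(g)$ that preserves $D$, such that*
$$|\mathrm{pr}X|\le C\ \text{ on }\Lambda,\qquad[\Lambda,\Lambda]\subset C\Lambda,\tag{2}$$
*and every $x\in\tilde G$ is a product of at most $C(d_\Lambda(x)+1)$ elements of $\exp D$.*

*Proof.* Let $n=\dim\tilde{\mathfrak g}$.

*Step 1 (finitely many brackets suffice).* Take $n$ generic $n\times n$ matrices over the polynomial ring $\mathcal R$ in their entries. The $\mathcal R$-modules spanned by their words of length at most $k$ form an ascending chain. By Hilbert's basis theorem there is $\kappa=\kappa(n)$ such that each word of length $\kappa+1$ is an $\mathcal R$-linear combination of shorter words.

Choose $X_1,\dots,X_n\in D$ with maximal absolute determinant. By Cramer's rule, elements of $D$ have coordinates in $[-1,1]$ in this basis. Substitute for the generic matrices those of $\mathrm{ad}X_j$ in a fixed orthonormal basis. Their entries are bounded because $\mathfrak z$ is central, so the polynomial coefficients are bounded. Hence
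$$\Lambda^0=\operatorname{conv}\bigcup_{0\le k\le\kappa}(\mathrm{ad}D)^kD$$
satisfies $[D,\Lambda^0]\subset C\Lambda^0$. The Jacobi identity then gives $[\Lambda^0,\Lambda^0]\subset C\Lambda^0$. Let $\Lambda$ be the ellipsoid of least volume containing $\Lambda^0$. It lies in $\sqrt n\,\Lambda^0$, has the stated invariance, and satisfies (2).

*Step 2 (brackets from conjugations).* Let $\Omega=\mathrm{Ad}((\exp D)^\kappa)D$. By (2), $\Omega\subset C\Lambda$.

Fix $\tau\in(0,1/n]$ so small that $A=e^{\tau\,\mathrm{ad}X}$ has spectrum within $1/4$ of $1$ whenever $|\mathrm{pr}X|\le1$. Then
$$\tau\,\mathrm{ad}X=\frac1{2\pi i}\oint_{|\zeta-1|=1/2}\log\zeta\,(\zeta-A)^{-1}d\zeta .$$
By Cayley–Hamilton, the resolvent is a polynomial in $A$ of degree less than $n$ with bounded coefficients. Taking real parts gives
$$\mathrm{ad}X=\sum_{k<n}c_k\,\mathrm{Ad}(\exp k\tau X),\qquad |c_k|\le C .$$
It follows that $\Lambda\subset C\operatorname{conv}\Omega$.

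*Step 3 (coordinates).* Choose $Y_1,\dots,Y_n\in\Omega$ with maximal absolute determinant. By Step 2 and Cramer's rule, the coordinate norm of this basis is comparable to the norm of $\Lambda$. Its structure constants are bounded by (2).

The Baker–Campbell–Hausdorff series and the inverse function theorem are uniform over bounded structure constants. So each $x$ with $d_\Lambda(x)\le c$ equals $\exp(t_1Y_1)\cdots\exp(t_nY_n)$ for some $|t_j|\le1$. Each factor lies in $(\exp D)^{2\kappa+1}$. For general $x$, cut a shortest path into pieces of length at most $c$. ∎

The unit ball of a stage may be very long in the directions of $\mathfrak l$, so Lemma 2 does not apply to it directly. The next lemma moves those directions into a central factor.

**Lemma 3 (Central lift).** *Let $(H,L,N)$ be a stage with $N\ge\operatorname{dist}(\cdot,\mathfrak l)$. Let $\mathfrak z$ be the center of $\mathfrak l$, and define $\pi(g,Z)=g\exp Z$ and $\pi_*(Y,Z)=Y+Z$. There is an $\mathrm{Ad}(L)$-invariant ellipsoid $\Lambda\subset\tilde{\mathfrak g}$ satisfying (2) and the following.*

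1. *$\{N\le1\}\subset\pi_*\Lambda+\mathfrak h$. Also, $\mathrm{pr}\Lambda$ contains the unit ball of $\mathfrak l$ and the $\mathfrak l^\perp$-component of each $\xi$ with $N(\xi)\le1$.*
2. *$d_N(\pi(x))\le C(d_\Lambda(x)+1)$ for all $x\in\tilde G$.*
3. *Let $(H^\flat,L',N^\flat)$ be a stage with $L\subset L'$ and $\{N^\flat\le1\}\subset A\,\pi_*\Lambda+\mathfrak h^\flat$ for some $A>0$. Then each $g\in G$ lies in $\pi(x)H^\flat$ for some $x$ with $d_\Lambda(x)\le A\,d_{N^\flat}(g)$.*

*Proof.* If $N(\xi)\le1$, write $\xi=Y+Z+S$ with $Y\perp\mathfrak l$, $S\in\mathfrak h$ and $Z\in\mathfrak l\cap\mathfrak h^\perp\subset\mathfrak z$. Then $|Y|\le1$. Since $N$ is a norm on $\mathfrak g/\mathfrak h$, we have $|Z|\le R$ for some $R\ge1$ independent of $\xi$. Apply Lemma 2, whose constants do not depend on $R$, to
$$D=\{(Y,Z):\ N(Y+Z)\le1,\ |Y|\le1,\ |Z|\le R\}.$$
This set contains the pairs $(Y,Z)$ just described. It also contains $(Y,-Z)$ whenever $Y$ is in the unit ball of $\mathfrak l$ and $Z$ is its central component. This proves part 1.

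The image under $\pi$ of a path $(g(t),Z(t))$ has left logarithmic derivative
$$\mathrm{Ad}(\exp(-Z))\,(g^{-1}\dot g+\dot Z).$$
Since $N$ is $\mathrm{Ad}(L)$-invariant, $d_N(\pi(x))\le k$ for $x\in(\exp D)^k$. This proves part 2.

For part 3, $\tilde G$ acts on $G/H^\flat$ by $(g,Z)\cdot yH^\flat=gy\exp(Z)H^\flat$. The action is well defined and isometric, because $\exp Z\in L'$ normalizes $H^\flat$ and preserves $N^\flat$. The orbit map is $x\mapsto\pi(x)H^\flat$. By hypothesis, its differential at the identity has a linear right inverse of norm at most $A$. Translate this right inverse over $\tilde G$ and use it to lift a shortest path from $H^\flat$ to $gH^\flat$. ∎

**Lemma 4 (Persistence of semisimple subalgebras).** *Let a compact group $L$ act linearly on a finite-dimensional real space $V$. Let $\nu_i\to\nu$ be $L$-invariant Lie brackets on $V$, and let $\mathfrak s$ be an $L$-invariant semisimple subalgebra of $(V,\nu)$. For large $i$ there are $L$-equivariant homomorphisms $\varphi_i:\mathfrak s\to(V,\nu_i)$ converging to the inclusion $\iota$.*

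*Proof.* This is an equivariant form of the argument in [15]. Let $\mathcal C^k$ be the space of $L$-equivariant alternating $k$-linear maps from $\mathfrak s$ to $V$. For an $L$-invariant alternating bilinear map $\nu'$ on $V$ and $\varphi\in\mathcal C^1$, define $F(\nu',\varphi)\in\mathcal C^2$ and $\partial_{\nu',\varphi}:\mathcal C^2\to\mathcal C^3$ by
$$F(\nu',\varphi)(x,y)=\nu'(\varphi x,\varphi y)-\varphi[x,y],$$
$$\partial_{\nu',\varphi}\,\omega(x,y,w)=\sum_{\rm cyclic}\big(\nu'(\varphi x,\omega(y,w))-\omega([x,y],w)\big).$$
When $\nu'$ is a Lie bracket, the Jacobi identities give $\partial_{\nu',\varphi}F(\nu',\varphi)=0$.

At $(\nu,\iota)$, the maps $D_\varphi F$ and $\partial_{\nu,\iota}$ are consecutive Chevalley–Eilenberg differentials. By (F2) and averaging over $L$, the image of the first is the kernel of the second. Let $\Pi$ be a projection of $\mathcal C^2$ onto this space.

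The implicit function theorem gives $\varphi_i\to\iota$ with $\Pi F(\nu_i,\varphi_i)=0$. The map $\partial_{\nu,\iota}$ is injective on $\ker\Pi$, so $\partial_{\nu_i,\varphi_i}$ is too for large $i$. Hence $F(\nu_i,\varphi_i)=0$. ∎

## Appendix C. Proofs

We prove Proposition 1 before the theorems that depend on it.

**Proof of Lemma 1.** Along a path $g(t)$, the curve $U_{g(t)}f$ has speed $\|(g^{-1}\dot g)f\|\le N(g^{-1}\dot g)$ in $L^2$. So $\|U_gf-f\|\le d_N(g)$. Average over $g\in H$. ∎

**Proof of Proposition 1.**

*Step 1 (reduction to sequences).* We prove the following claim.

> Let $(H_i,L,N_i)$ be a sequence of stages with $L$ fixed and $H_i\ne G$. Along a subsequence there are stages $(H_i',L_i',N_i')$ with $H_i\subset H_i'$ and $L\subset L_i'$ such that the $L_i'$ are mutually conjugate, $\dim H_i'+\dim L_i'>\dim H_i+\dim L$, and (a)–(d) hold with a constant independent of $i$.

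Assume the claim, and suppose the proposition fails. For each $i$ choose a norm that admits no chain with constant $i$. Start from $H=L=\{1\}$ and apply the claim repeatedly. After each application, pass to a subsequence with $\dim H_i'$ constant, and conjugate the chain built so far so that $L_i'$ is fixed. Conjugation does not affect (a)–(d). After at most $2d$ applications we have complete chains with a common constant, a contradiction.

In proving the claim we usually omit the index $i$, pass freely to subsequences, and let constants depend on the sequence but not on $i$. By homogeneity, rescale $N$ so that its scale is $1$. Then $N\ge\operatorname{dist}(\cdot,\mathfrak l)$ and $\operatorname{sys}(L/H)\ge1$.

If $\operatorname{sys}(L/H)=1$, set $(H^\flat,L',N^\flat)=(H,L,N)$ and go to Step 6. Otherwise the infimum in Definition 3 equals $1$ and is attained. Take $\Lambda=\Lambda_i$ from Lemma 3. By part 1 of that lemma, $\mathrm{pr}\Lambda_i$ contains a unit vector $Y_i\perp\mathfrak l$.

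*Step 2 (a limit algebra).* Let $T_i$ be the positive symmetric map taking the Euclidean unit ball of $\tilde{\mathfrak g}$ onto $\Lambda_i$. It commutes with $\mathrm{Ad}(L)$. By (2), the brackets $\nu_i(x,y)=T_i^{-1}[T_ix,T_iy]$ and the maps $\beta_i=\mathrm{pr}\circ T_i$ are bounded.

Pass to limits $\nu$ and $\beta$. Then $\beta:(\tilde{\mathfrak g},\nu)\to\mathfrak g$ is a homomorphism. Its image $\mathfrak k$ is a subalgebra containing $\mathfrak l$ and the unit vector $Y=\lim Y_i\perp\mathfrak l$.

In Steps 3 and 4 we find closed connected groups $L'\supsetneq L$, mutually conjugate along the sequence, and $H^\flat$ with $H[L',L']\subset H^\flat\subset L'$, such that
$$\operatorname{diam}_NH^\flat\lesssim1,\qquad\mathrm{Ad}(L')E\subset CE,\quad\text{where }E=\pi_*\Lambda+\mathfrak h^\flat.\tag{3}$$

*Step 3 (the case $[\mathfrak k,\mathfrak k]\ne[\mathfrak l,\mathfrak l]$).* By (F3), $(\tilde{\mathfrak g},\nu)$ has an $L$-invariant Levi subalgebra $\mathfrak s$. The map $\beta$ carries it onto $[\mathfrak k,\mathfrak k]$, so $\dim\mathfrak s>\dim[\mathfrak l,\mathfrak l]$.

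Take $\varphi_i$ from Lemma 4. The maps $\psi_i=T_i\varphi_i:\mathfrak s\to\tilde{\mathfrak g}$ are injective $L$-equivariant homomorphisms, and they send the unit ball of $\mathfrak s$ into $C\Lambda_i$. Their images $\mathfrak s_i$ are semisimple and hence lie in $\mathfrak g$. Therefore $\psi_i=\beta_i\varphi_i$, which converges.

By (F1), the simply connected group $\hat S$ of $\mathfrak s$ is compact. Let $S=S_i\subset G$ be its image under the homomorphism integrating $\psi_i$. The group $L$ normalizes $S$. Put
$$L'=SL,\qquad H^\flat=SH .$$
The groups $L'$ are the images of convergent homomorphisms $\hat S\rtimes L\to G$, so they are eventually conjugate by (F4). We have $L'\ne L$, because $\mathfrak s_i$ is too large to lie in $[\mathfrak l,\mathfrak l]$. The group $H^\flat$ is normal in $L'$, and $L'/H^\flat$ is a quotient of $L/H$, hence abelian.

Each $s\in S$ is the exponential of an element of $C\Lambda\cap\mathfrak g$. Part 2 of Lemma 3 gives $d_N(s)\lesssim1$, and $d_N$ vanishes on $H$. This is the first half of (3).

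By (2), $\mathrm{Ad}(s)\Lambda\subset C\Lambda$. Since $\mathfrak l$ normalizes $\mathfrak s_i$, we have $\mathrm{Ad}(s)Z-Z\in\mathfrak s_i$ for $Z\in\mathfrak l$. So $\pi_*$ commutes with $\mathrm{Ad}(s)$ modulo $\mathfrak h^\flat$. It commutes exactly with $\mathrm{Ad}(L)$, and the second half of (3) follows.

*Step 4 (the case $[\mathfrak k,\mathfrak k]=[\mathfrak l,\mathfrak l]$).* Now $Y\perp[\mathfrak k,\mathfrak k]$, so $Y$ is central in $\mathfrak k$ and fixed by $\mathrm{Ad}(L)$. Replace $Y_i$ by its average over $L$. It remains in $\mathrm{pr}\Lambda_i\cap\mathfrak l^\perp$ and still converges to $Y$.

Conjugate by elements of the centralizer of $L$, which fix $L$ and $H$, so that all $Y_i$ lie in one maximal abelian subalgebra of that centralizer. Rename their limit $Y$. It is a unit vector orthogonal to $\mathfrak l$, and it commutes with $\mathfrak l$ and with every $Y_i$. Put
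$$A=\overline{\exp\mathbb RY},\qquad L'=LA,\qquad H^\flat=H .$$

By (2), $\mathrm{ad}Y_i$ is bounded in the norm of $\Lambda_i$. By Cramer's rule, so is its resolvent on any fixed contour that avoids the spectrum of $\mathrm{ad}Y$, for large $i$. The two operators are simultaneously diagonalizable over $\mathbb C$, and $Y_i\to Y$. So each spectral projection of $\mathrm{ad}Y$ is the integral of that resolvent over a fixed small circle, and is bounded in the norm of $\Lambda_i$.

Hence $\mathrm{Ad}(\exp tY)\Lambda\subset C\Lambda$ for all real $t$, and so $\mathrm{Ad}(A)\Lambda\subset C\Lambda$. Since $A$ centralizes $L$, the map $\pi_*$ commutes with $\mathrm{Ad}(A)$. This gives (3).

*Step 5 (the new seminorm).* The set $E$ is the unit ball of a Euclidean seminorm $N_E$ with kernel $\mathfrak h^\flat$. Part 1 of Lemma 3 gives $N_E\le N$, and (2) gives $N_E\gtrsim\operatorname{dist}(\cdot,\mathfrak l')$.

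Average $N_E^2$ over $L'$ and multiply by a small constant. By (3), this produces an $\mathrm{Ad}(L')$-invariant seminorm with $N^\flat\le N_E\lesssim N^\flat$. Parts 2 and 3 of Lemma 3, together with (3), now give
$$N^\flat\le N,\qquad d_N\lesssim d_{N^\flat}+1,\qquad N^\flat\gtrsim\operatorname{dist}(\cdot,\mathfrak l').\tag{4}$$

*Step 6 (collapse short circles).* In all cases we now have a stage $(H^\flat,L',N^\flat)$ satisfying (4). If $\operatorname{sys}(L'/H^\flat)\le1$, replace $H^\flat$ by the preimage of a shortest circle subgroup of $L'/H^\flat$, and replace $N^\flat$ by the quotient seminorm.

The result is again a stage. The map between the two homogeneous spaces is a Riemannian submersion whose fibers are circles of length at most $1$, so (4) persists. After at most $\rho$ repetitions we reach a stage $(H',L',N')$ with systole greater than $1$.

Properties (a)–(c) follow from (4). The sum of dimensions has grown, because either $L$ was enlarged or at least one circle was collapsed.

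*Step 7 (volume).* The seminorm $N'$ is dominated by the quotient of $N$ on $\mathfrak g/\mathfrak h'$. Integrating invariant densities over the fibers of $G/H\to G/H'$ gives
$$v\ge\operatorname{vol}_N(H'/H)\,v'.$$
It remains to show that $\operatorname{vol}_N(H'/H)\gtrsim1$. Let $Q$ be the identity component of $H'\cap L$, and fiber $H'/H$ over $H'/Q$.

The fiber $Q/H$ is a subtorus of $L/H$. Its systole is at least $1$, so its volume is bounded below.

On the base, the quotient of $N$ dominates $\operatorname{dist}(\cdot,\mathfrak l)$. The base covers the orbit $H'L/L$, so its volume is at least the volume of that orbit in $G/L$, taken with the metric induced by $|\cdot|$. Since $H'L$ is a closed subgroup containing $L$, the orbit is a closed totally geodesic submanifold of the fixed compact manifold $G/L$. It contains an embedded geodesic ball of fixed radius, so its volume is bounded below. This proves (d) and the claim. ∎

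From here on, constants again depend only on $G$. Iterating (a) and (b) gives
$$d_{N_j}\le d_{N_0}\lesssim d_{N_j}+\max_{i<j}\varepsilon_i,\tag{5}$$
where the maximum is $0$ for $j=0$.

**Proof of Theorem 1.** Apply Proposition 1 with $N_0=N$. By (5) and (c), $\operatorname{diam}_NH_{j+1}\lesssim\varepsilon_j$. So $\delta_{d-k}(N)\lesssim\varepsilon_j$ whenever $\dim H_j<k\le\dim H_{j+1}$. Multiplying and using (d),
$$\prod_{r<d}\delta_r(N)\lesssim\prod_{j<J}\varepsilon_j^{\dim H_{j+1}-\dim H_j}\lesssim\frac{v_0}{v_J}=\operatorname{vol}_N(G).\qquad∎$$

**Proof of Theorem 2.** If $\sigma_{r+1}=0$, then $V_r$ lies in the Lie algebra of the stabilizer of $f$. The identity component of that closed subgroup proves all three parts.

Otherwise put $\sigma=\sigma_{r+1}$. Let $N_0^2\ge K_f$ have the same eigenvectors as $K_f$ and eigenvalues $\max(\lambda_j,\sigma^2)$.

*Part 1.* We have $\operatorname{vol}_{N_0}(G)\asymp\sigma_1\cdots\sigma_{r+1}\,\sigma^{d-r-1}$. Since $N_0\ge\sigma|\cdot|$, (F1) gives $\delta_j(N_0)\gtrsim\sigma$ for all $j<d$. Use this for $j>r$ in Theorem 1, and apply Lemma 1.

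*Part 3.* Put $t=\sigma/\theta$, and let $(H,L,N)$ be the first stage of the chain for $N_0$ whose scale is at least $t$. For $\xi\in V_r$,
$$t\operatorname{dist}(\xi,\mathfrak l)\le N(\xi)\le N_0(\xi)=\sigma|\xi| .$$
By (5), $\operatorname{diam}_{N_0}H\lesssim t$. Since $[L,L]\subset H$, Lemma 1 completes this part.

*Part 2.* Take $\theta=1/2$ above. Then $\dim L\ge d-r$ and $\operatorname{diam}_{N_0}H\lesssim\sigma$. If $\dim(L/H)\le\rho-1$, the group $H$ has codimension at most $r+\rho-1$, and we are done.

Otherwise $H$ is trivial and $L$ is a maximal torus, so $d-r\le\rho$. If $d-r<\rho$, then $e_{r+\rho-1}=0$.

If $d-r=\rho$, the orthogonal projection $V_r\to\mathfrak l$ is bijective, with inverse of norm at most $2$. This projection is the average over $\mathrm{Ad}(L)$, so it does not increase $N$. Thus $N\le2\sigma|\cdot|$ on $\mathfrak l$. By (5), $\operatorname{diam}_{N_0}L\lesssim\sigma$, and $L$ has codimension $r$. ∎

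**Proof of Proposition 2.** Call the given norm $N_0$. Fix $t>0$, let $(H,L,N)$ be the first stage of its chain with scale at least $t$, and rescale so that $t=1$. Take $\Lambda$ from Lemma 3 and put
$$\mathcal B(R)=\pi(\{d_\Lambda\le R\})\,H .$$
Parts 1 and 3 of Lemma 3, with (5), give $B_{N_0}(R)\subset\mathcal B(R)$. Part 2 and (5) give $\mathcal B(1)\subset B_{N_0}(C_1)$, where $C_1$ depends only on $G$.

By (2), the left-invariant metric of $\Lambda$ has bounded sectional curvature. By Bishop–Gromov comparison, $\{d_\Lambda\le2C_1\}$ is covered by at most $C$ left translates of $\{d_\Lambda\le1\}$. The translate by $(g,Z)$ contributes the set $g\,\mathcal B(1)\exp Z$, which has the same Haar measure as $\mathcal B(1)$.

Undoing the rescaling, $|B_{N_0}(2C_1t)|\le C|B_{N_0}(C_1t)|$ for every $t>0$. ∎

**Proof of Theorem 3.** Put $\delta=\delta_r(N)$ and
$$f=|B_N(\delta/2)|^{-1/2}\,(\delta/2-d_N)_+ .$$
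Since $|d_N(gx)-d_N(x)|\le d_N(g)$, we have $K_f\le N^2$. Integrating over $B_N(\delta/4)$ and using Proposition 2 gives $\|f\|\gtrsim\delta$.

Any closed connected $H$ of codimension at most $r$ contains an element $h$ with $d_N(h)\ge\delta$. Then $f$ and $U_hf$ are never both nonzero. Hence
$$\sqrt2\,\|f\|=\|U_hf-f\|\le2\|f-P_Hf\|.\qquad∎$$

**Proof of Corollary 1.** Apply part 3 of Theorem 2 with $r=q-1$ and $\theta=1/2$. The resulting $\mathfrak l\subset\mathfrak{so}(m)$ has codimension less than $q$ and rank at most $m/2$. So it has a simple ideal whose ratio of dimension to rank is at least $m-2k-4$.

For large $m$, this excludes the exceptional algebras and type $A$. It also excludes $\mathfrak{sp}(j)$, which has ratio $2j+1$ and no nontrivial real representation of dimension below $4j$. The ideal is therefore $\mathfrak{so}(p)$ with $p\ge m-2k-4$.

For large $m$, this ideal acts on $\mathbb R^m$ as the standard representation plus a trivial one. Thus $\mathfrak l\subset\mathfrak{so}(p)\oplus\mathfrak{so}(m-p)$, and $p(m-p)<q$ forces $m-p\le k$. So $[L,L]$ contains $SO(W^\perp)$ for some $k$-frame $W$, and
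$$\|f-P_{SO(W^\perp)}f\|\le\|f-P_{[L,L]}f\|\le C_m\lambda_q^{1/2}.$$

On the sphere, the orbits of $SO(W^\perp)$ are the level sets of $W^\top x$. On the Grassmannian, $W^\top PW$ determines the Gram matrices of $PW$ and $(I-P)W$, hence the $O(W^\perp)$-orbit of $P$. For $m>2k$, $P$ has an eigenvector in $W^\perp$. The reflection in that vector fixes $P$, so the orbits of $O(W^\perp)$ and $SO(W^\perp)$ agree. Thus $P_{SO(W^\perp)}f$ is a $k$-ridge function.

Conversely, a $k$-ridge function has $\operatorname{rank}K_f\le km-k(k+1)/2$. This is less than $q$ once $m>(k+1)(k+2)/2$. ∎

**Proof of Proposition 3.** Obtain $s'$ from $s$ by lowering $s_d$ until the full products of $a$ and $s'$ agree. Let $A=\operatorname{diag}(a)$. By (F5) there is a real lower unipotent matrix $T$ such that $AT$ has singular values $s'$.

Integer column operations give $T=T_0U$, with both factors lower unipotent, $U$ integral, and the entries of $T_0$ bounded by $1$. Since $a$ is decreasing, $AT_0A^{-1}$ and its inverse are bounded. So the singular values of $AU$ are comparable to $s'$.

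Let $k_0,\dots,k_{d-1}$ be the rows of $U$, and put $f_0=\sum_ja_j\cos(2\pi k_j\cdot x)$. Then $K_{f_0}=2\pi^2(AU)^\top(AU)$. Averaging over a subtorus of codimension at most $r$ keeps at most $r$ of these independent frequencies and removes the others. Some such subtorus keeps the first $r$. Hence
$$e_r(f_0)^2=\tfrac12\sum_{j\ge r}a_j^2\asymp a_r^2 .$$
Finally take $f=f_0+(s_d/n)\sum_j\cos(2\pi nx_j)$ with $n$ large. This adds $2\pi^2s_d^2I$ to the Killing average and changes each $e_r$ by $O(s_d/n)$. ∎

**Proof of Proposition 4.**

*Step 1 (a small eigenvalue).* Lift the action to $SU(2)\times SU(2)$. The complex spherical harmonics of degree $k$ form the tensor product of two representations with weights $-k,-k+2,\dots,k$. The normalized monomial $w_k\propto z_1^{k-1}z_2$ is the product of vectors of weights $k$ and $k-2$, and $u_k=(w_k+\bar w_k)/\sqrt2$.

The torus generator with coordinates $(1-2/n,-1)$ annihilates $w_n$ and multiplies $w_{n+1}$ by $-2i/n$. So $\lambda_6\lesssim n^{-2}$.

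*Step 2 (from $u_k$ to $w_k$).* Suppose $e_5(f)<1/4$. Then $\|U_gf-f\|\le1/2$ on some circle subgroup. For $k\in\{n,n+1\}$ and $g$ in this circle,
$$\tfrac78\le\langle U_gu_k,u_k\rangle=\operatorname{Re}\langle U_gw_k,w_k\rangle+\operatorname{Re}\langle U_gw_k,\bar w_k\rangle .$$
Let $(\alpha,\beta)$ be the first column of the first $SU(2)$ factor of $g$. The two terms are bounded by $|\alpha|^k$ and $|\beta|^k$. So $|\alpha|=|\beta|$ never occurs on the circle, and by connectedness $|\beta|^k\le2^{-k/2}<1/8$. If $P$ denotes the average over the circle, it follows that $\|Pw_k\|^2>3/4$.

*Step 3 (integrality).* Write the generator of the circle as $(aJ,bJ')$, where $J$ and $J'$ are conjugates of the standard generator. Expand the two factors of $w_k$ in their weight bases, with squared coefficients $p(j)$ and $p'(j')$. Then
$$\sum_{aj+bj'=0}p(j)\,p'(j')=\|Pw_k\|^2>\tfrac34\qquad(k=n,\ n+1).\tag{6}$$
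The law $p$ is binomial, and $p'(\pm k)$ are non-extreme binomial probabilities. A non-extreme binomial probability is at most $1/2$.

One of $n$ and $n+1$ is odd, so that representation has no zero weight. Hence $ab\ne0$, and the relation $aj+bj'=0$ matches weights one to one. By (6), some matched $j$ has $p(j)>3/4$, which forces $j=\pm k$.

Thus $ak/b$ is an integer of modulus at most $k$, for both $k=n$ and $k=n+1$. It follows that $a/b$ is an integer, so $a=\pm b$. But then $j=\pm k$ is matched with an extreme weight $j'$, and the sum in (6) is less than $\frac12+\frac14$. This is a contradiction. ∎
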